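# Noise Monotonicity without a Known Ordering: A Universality Theorem for Multi-Agent MDPs with Diffuse Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise monotonicity identifies counterfactual effects in multi-agent Markov decision processes once an ordering of the states is given. We ask what it implies when the ordering is unknown. Consider a family of conditional densities on $\mathbb R^d$ that is either finite with distinct members, or complete, as Gaussian location families are. We prove that *every* causal mechanism for such a family is a limit in probability of noise-monotonic mechanisms with exactly the same conditionals. An analogue holds for coarse features of a finite state space, given boundedly many well-separated conditionals with small enough point masses. In the corresponding decision processes, the ordering alone can reproduce, to any accuracy, the agent-specific effects of any model that responds identically to identical transition distributions. When states carry a uniform irrelevant tag with many values, random orderings conceal this freedom, because they concentrate on cross-world independence. For $d\ge2$ and the same density families, a smooth encoder gives the same freedom to triangular and optimal-transport models in a latent space.

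## 1. Introduction

Deciding who should answer for a bad outcome usually means asking what would have happened had someone acted differently. When several agents act in sequence, the answer depends on how the others would have reacted. Triantafyllou et al. (2024) capture this with *agent-specific effects* (ASE) and their trajectory-conditional version (cf-ASE). These quantities compare three worlds that share the same noise, and data alone do not determine them. They become identifiable under *noise monotonicity*, which makes each variable a nondecreasing function of a scalar noise term, relative to an ordering of its values. The assumption looks mild, since it requires no invertibility and does not restrict the observed distribution.

Consider their running example, in which an AI and a clinician treat a sepsis patient. The state is a vector of vital signs, and noise monotonicity asks us to rank all such vectors on one line. An analyst may believe that a suitable ranking exists without knowing it, and may try a few random rankings to see whether the conclusions change. This raises two questions. What follows from the mere existence of an ordering? What does agreement among random orderings show?

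One might expect a good deal to follow. A single ordering must serve all state-action pairs at once. Moreover, every linear relation among the transition distributions passes to their cumulative distribution functions, under every ordering. We show that, for large classes of diffuse transitions, these constraints leave no trace in the limit. The paper makes four contributions.

**Universality.** (Section 3) For finitely many distinct densities, or a complete family of densities, noise-monotonic mechanisms are dense among all mechanisms. We prove a uniform version for features of finite state spaces. We also show that density can fail for a family that is neither finite nor complete.

**Agent-Specific Effects.** (Sections 4.1 and 4.2) For such transitions, orderings approximate the ASEs of every model that treats equal transition distributions equally. For states with an irrelevant uniform tag, an explicit number of tags suffices to attain the extreme values of cf-ASE exactly.

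**Random Orderings.** (Section 4.3) As the number of tags grows, uniformly random orderings converge to the model with independent responses across contexts. They therefore agree with each other, however wide the attainable range is.

**Connection to Latent-Space Models.** (Section 5) For the density families above and $d\ge2$, a smooth invertible encoder makes triangular or optimal-transport mechanisms approximate any prescribed mechanism.

These results leave identification under a *known* ordering intact. They show that, in the settings covered, the ordering carries essentially all of the identifying information.

### 1.1. Related Work

This paper builds on identification through monotonicity in the noise (Lu et al., 2020; Nasr-Esfahany et al., 2023; Triantafyllou et al., 2024) and through comonotonicity (Kawakami & Tian, 2026). Theorem 4.3 of Triantafyllou et al. (2024) is phrased in terms of the existence of orderings, while their identification formula and estimator take the orderings as given. We measure the gap between these two readings. The effect decomposition of Triantafyllou et al. (2025) rests on the same assumption.

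The closest earlier observation is due to Oberst & Sontag (2019), who give a four-category example in which two orderings yield different counterfactuals. Sinnott et al. (2026) argue that a variable's type should constrain its coupling. To our knowledge, the set of counterfactuals that orderings can produce has not been determined before.

Our work also relates to non-identifiability results for multivariate or non-monotone mechanisms (Nasr-Esfahany & Kıcıman, 2023; Melnychuk et al., 2023; Braun et al., 2026). These exploit the freedom to transform the noise separately for each parent value. Monotonicity removes that freedom, and we vary only one ordering common to all parent values. Bounds for MDP counterfactuals are studied by Lally et al. (2026). Transport-based counterfactuals are studied by Javaloy et al. (2023), De Lara & Ganassali (2025) and De Sousa Ribeiro et al. (2025).

From a technical point of view, the case of two contexts resembles the conjugacy lemma of Halmos (1956). Our proof for many contexts borrows two ideas. One is the scaling property of labelled stable subordinators, familiar from Barlow et al. (1989). The other is the leave-one-out iteration for symmetric means of Es-Sahib & Heinich (1999) and Ando et al. (2004), which we apply to labelled trees.

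## 2. Framework and Preliminaries

All spaces are standard Borel and all maps are measurable. We write $[n]=\{1,\dots,n\}$, $\{t\}$ for the fractional part of $t$, $Pg=\int g\,dP$, and $\mathrm{TV}$ for total variation distance.

### 2.1. Mechanisms

A variable with values in $X$ has law $P_c$ in *context* $c\in C$. A *mechanism* for the family $(P_c)$ is a function $f$ together with a noise variable $U$, such that $f(c,U)\sim P_c$ for all $c$. Data reveal at most the laws $P_c$. Counterfactuals depend on the joint law of the responses $f(c,U)$ across contexts.

An *ordering* of a finite set is any total order. An ordering of $\mathbb R^d$ is the order induced by a Borel bijection onto $\mathbb R$.

**Definition 2.1 (Noise Monotonicity).** A mechanism with real-valued noise is noise-monotonic for an ordering $\preceq$ if $u<u'$ implies $f(c,u)\preceq f(c,u')$ for all $c$.

Each ordering gives one such mechanism, the *quantile mechanism* $f^{\preceq}$. Its noise is uniform on $(0,1)$, and $f^{\preceq}(c,u)$ is the $u$-quantile of $P_c$ under $\preceq$.

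### 2.2. Multi-Agent Markov Decision Processes

An MMDP has state space $\mathcal S$, a finite joint action space $\mathcal A$, a transition kernel $T$ and a horizon $H$. We index its distinct *rows* by contexts, so that $T(\cdot\mid s,\mathbf a)=P_{c(s,\mathbf a)}$. We consider structural causal models (MMDP-SCMs) of the form
$$A_{i,t}=f_{i,t}(S_t,U_{i,t}),\qquad S_{t+1}=f_t\big(c(S_t,\mathbf A_t),U_t\big),$$
where $S_0$ and all noise variables are independent. We call these models *row-determined*, since state-action pairs with the same row receive the same response. Quantile and Gumbel-max models are row-determined. If all rows differ, so is every MMDP-SCM.

Fix an action variable $A_{i,t}$, actions $a,a^*$, a set of agents $\mathbf N$, and an event $E$ for a later state $Y$. World 1 sets $A_{i,t}$ to $a$, and world 2 sets it to $a^*$. World 3 also sets it to $a^*$, but after time $t$ the agents in $\mathbf N$ copy their actions from world 1 and the others copy theirs from world 2. Following Triantafyllou et al. (2024),
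$$\mathrm{ASE}=P(Y^{(3)}\in E)-P(Y^{(2)}\in E).$$
For cf-ASE, both probabilities are conditioned on a factual trajectory $\tau$, and $a^*$ is the factual action.

Given a model $M$ and one state ordering per time step, $M^{\preceq}$ denotes $M$ with its transition mechanisms replaced by the quantile mechanisms. The two models have the same observational and interventional distributions. The agents' mechanisms are held fixed throughout.

## 3. Universality of Noise Monotonicity

Fix a probability measure $\mu$ on $C$. We work under either of two conditions.

- **(F)** $C$ is finite and the laws $P_c$ are pairwise distinct.
- **(C)** The family is *complete* for $\mu$: if $\phi$ is bounded and the signed measure $\int\phi(c)P_c\,\mu(dc)$ is zero, then $\phi=0$ $\mu$-almost everywhere.

Condition (F) allows linear dependence among the laws. Distinctness is needed, because equal laws have equal quantiles.

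Condition (C) holds for every $\mu$ when $P_c=\mathcal N(c,\Sigma)$ with $\Sigma$ positive definite. The signed measure is then the convolution of $\phi\mu$ with a law whose Fourier transform has no zeros.

**Definition 3.1.** Mechanisms $(f,U)$ and $(f',U')$ with values in $\mathbb R^d$ are *$\varepsilon$-close* if $U$ and $U'$ can be coupled so that
$$\int P\big(\|f(c,U)-f'(c,U')\|>\varepsilon\big)\,\mu(dc)<\varepsilon .$$

The coupling does not depend on $c$, so closeness controls cross-world probabilities. Our main result is the following.

**Theorem 3.2 (Universality).** *Let $(P_c)$ be laws with Lebesgue densities on $\mathbb R^d$ that satisfy (F) or (C). For every mechanism $f$ for this family and every $\varepsilon>0$, there is an ordering $\preceq$ such that $f^{\preceq}$ is $\varepsilon$-close to $f$.*

For finite state spaces we observe a *label*, or feature, of the state.

**Theorem 3.3.** *For all integers $m,k$ and all $\Delta,\varepsilon>0$, there is $\delta>0$ with the following property. Let $X$ be finite and let $\kappa:X\to[k]$. Let $P_1,\dots,P_m$ be laws on $X$ with pairwise total variation distance at least $\Delta$ and all point masses at most $\delta$. Then every coupling of their label distributions is within total variation $\varepsilon$ of the law of $(\kappa(f^{\preceq}(c,U)))_{c\in[m]}$, for some ordering $\preceq$.*

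The proof gives no useful estimate of $\delta$, and the orderings in both theorems can be very irregular. For a continuum of contexts, distinctness alone is not enough.

**Proposition 3.4.** *Let $\mu$ be uniform on $C=[1/3,2/3]$, and let $P_c=(1-c)\,\mathrm{Unif}[0,1]+c\,\mathrm{Unif}[2,3]$. The conclusion of Theorem 3.2 fails for this family.*

Both theorems follow from a statement about fractional orderings. Fix a labelling $\kappa:X\to L$ with $L$ finite. A *schedule* $z$ is a finite list of functions $g_1,\dots,g_K\ge0$ that sum to $1$, together with labels $\ell_1,\dots,\ell_K$, such that $g_k$ vanishes outside $\kappa^{-1}(\ell_k)$. Its *readout* is
$$R^z(c,u)=\ell_k\quad\text{when}\quad\sum_{j<k}P_cg_j\le u<\sum_{j\le k}P_cg_j .$$
We regard $R^z$ as a mechanism with uniform noise. If the $g_k$ are indicators, it is the label of a quantile mechanism. For label-valued mechanisms, put
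$$\operatorname{dist}(F,G)=\inf\int P\big(F(c,U)\ne G(c,V)\big)\,\mu(dc),$$
where the infimum is over couplings of the two noise variables.

**Theorem 3.5.** *Let $(P_c)$ be any family satisfying (F) or (C), and let $F$ be a mechanism for its label distributions. Then $\inf_z\operatorname{dist}(F,R^z)=0$.*

The proof has four steps.

1. We give each context its own random schedule. These jointly approximate $F$, yet a stable-law construction gives them all the same distribution. In effect, the contexts read different permutations of one list of schedules.
2. We place that list on the leaves of a deep binary tree, so that every permutation is nearly induced by a tree automorphism.
3. We implement tree automorphisms within one schedule. If two blocks alternate many times, a delay of one block exchanges them. A tiny initial piece supplies the delay that each context needs.
4. Rational linear relations among the laws can prevent these delays. Under (F), a small reweighting removes the relations, and geometrically growing copies of a schedule undo the reweighting.

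## 4. Consequences for Agent-Specific Effects

### 4.1. The Attainable Range

**Theorem 4.1.** *Let $\mathcal S=\mathbb R^d$. Suppose that the rows have densities, and either are finitely many or form a family that is complete for every probability measure on $C$. For every row-determined MMDP-SCM $M$, there is a sequence of choices of orderings along which every ASE of $M^{\preceq}$ converges to the corresponding ASE of $M$.*

This covers all dynamics with $T(\cdot\mid s,\mathbf a)=\mathcal N(c(s,\mathbf a),\Sigma)$. Each $M^{\preceq}$ is itself row-determined. Hence the sharp bounds on an ASE over all orderings equal its sharp bounds over all row-determined transition mechanisms.

For finite $\mathcal S$, we say that a model has *features* $\kappa:\mathcal S\to L$ if the rows, the agents' mechanisms and the outcome events depend on the state only through $\kappa$.

**Theorem 4.2.** *Given $|L|$, $|\mathcal A|$, $H$ and $\Delta,\varepsilon>0$, there is $\delta>0$ with the following property. Let $M$ be a finite row-determined MMDP-SCM with features. Suppose that distinct rows are at total variation distance at least $\Delta$, and that all transition probabilities are at most $\delta$. Then some $M^{\preceq}$ matches all ASEs of $M$ to within $\varepsilon$.*

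### 4.2. A Single Trajectory

A *tagged MMDP* is a model with features in which $\mathcal S=L\times[n]$ and $P_c(\ell,j)=p_c(\ell)/n$. It arises from any finite MMDP by recording, with each state, a random tag that affects nothing. Let $p_1,\dots,p_m$ be the distinct rows, with $m\ge2$. Let $p_{\min}$ be their smallest positive entry, and put
$$\Gamma=\max_{\phi\in[0,1]^L}\ \min_{c\ne c'}|\langle p_c-p_{c'},\phi\rangle|>0 .$$

**Theorem 4.3.** *In a tagged MMDP with $n\ge40m/(p_{\min}\Gamma)$, fix a trajectory of positive probability and a cf-ASE query. Its largest and smallest values over all row-determined transition mechanisms are both attained by models $M^{\preceq}$.*

### 4.3. Random Orderings

**Theorem 4.4.** *Fix distinct $p_1,\dots,p_m$, and let $\preceq$ be a uniformly random ordering of $L\times[n]$. As $n\to\infty$, the law of $(\kappa(f^{\preceq}(c,U)))_{c\in[m]}$ given $\preceq$ converges in probability to $p_1\otimes\dots\otimes p_m$. Consequently, under uniformly random orderings, every ASE of the tagged MMDP converges in probability to its value in the model whose distinct rows respond independently.*

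**Remark 4.5.** Triantafyllou et al. (2024) assess robustness by repeating their sepsis experiment with five random sets of orderings. Their simulator is not a tagged MMDP, so we make no claim about their numbers. Theorems 4.2 and 4.4 show that such a check cannot certify robustness in general.

## 5. Connection to Latent-Space Models

Counterfactual models for high-dimensional data often encode the state and impose monotonicity on the code. A map $G:\mathbb R^d\to\mathbb R^d$ is *triangular monotone* if its $j$th coordinate depends only on $v_1,\dots,v_j$ and is nondecreasing in $v_j$. It is a *monotone operator* if $\langle G(v)-G(v'),v-v'\rangle\ge0$ for all $v,v'$. Optimal transport maps for quadratic cost are monotone operators. Either property need only hold on a set of full noise probability.

**Theorem 5.1.** *Let $d\ge2$, let $(P_c)$ be as in Theorem 3.2, and fix a noise vector $V$ with a density on $\mathbb R^d$. For every mechanism $f$ for the family and every $\varepsilon>0$, there is a smooth diffeomorphism $\Phi$ of $\mathbb R^d$ with the following property. Every mechanism for the family of the form $\Phi^{-1}(G_c(V))$, where the $G_c$ are all triangular monotone or all monotone operators, is $\varepsilon$-close to $f$.*

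Thus an exact fit, a lossless smooth encoder and a monotone latent mechanism do not together restrict the counterfactuals, up to arbitrarily small error.

## 6. Conclusion

For finite or complete families of densities, and for features of sufficiently diffuse finite models with separated rows, every mechanism is approximately noise-monotonic. In these settings, assuming that some ordering exists gives essentially no information about agent-specific effects beyond equal responses to equal rows.

**Future work.** We leave three questions open. The first is the size of $\delta$ in Theorem 3.3. The second is a characterization of the universal families, which Proposition 3.4 shows to be nontrivial. The third is how far quantitative regularity of the ordering or encoder narrows the attainable range.

## Impact Statement

A party that controls the ordering or encoding of states may be able to steer a counterfactual audit without changing the fit to any data. Audits should therefore report and justify that choice, and fix it before examining the trajectory in question.

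## A. List of Appendices

- Appendix B collects conventions and standard facts.
- Appendix C proves Theorem 3.5.
- Appendix D proves Theorems 3.2 and 3.3.
- Appendix E proves Proposition 3.4.
- Appendix F proves Theorems 4.1 and 4.2.
- Appendices G, H and I prove Theorems 4.3, 4.4 and 5.1, respectively.

## B. Additional Theoretical Background

**Conventions.** To *list* a function $g\ge0$ in a schedule means to list the functions $g\mathbf 1_{\kappa=\ell}$, $\ell\in L$, in a fixed order. The block $sz$ is the schedule $z$ with each function multiplied by $s$. Sets of pairs $(c,u)$ are measured by $\mu\otimes\mathrm{Leb}$. Gluing couplings shows that $\operatorname{dist}$ satisfies the triangle inequality.

**(B1) Resampling.** Let $F$ have label laws $p_c$, and let $q_c$ be other label laws. Keep an output $\ell$ with probability $\min(1,q_c(\ell)/p_c(\ell))$, and otherwise redraw it from the normalized positive part of $q_c-p_c$. This gives a mechanism with laws $q_c$ at distance at most $\sup_c\mathrm{TV}(p_c,q_c)$ from $F$.

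**(B2) Kronecker and Dirichlet.** If $x_1,\dots,x_m$ are linearly independent over $\mathbb Q$, then $\{(tx_c)_c:t\ge0\}$ is dense in $(\mathbb R/2\mathbb Z)^m$. For arbitrary reals $x_1,\dots,x_m$ and $\delta>0$, some integer $n\ge1$ puts every $nx_c$ within $\delta$ of an integer.

**(B3) Stable laws.** For $0<\alpha<1$, let $\nu_\alpha(dt)=k_\alpha t^{-1-\alpha}dt$ on $(0,\infty)$, normalized so that $\int(1-e^{-xt})\nu_\alpha(dt)=x^\alpha$. Its image under $t\mapsto t/p$ is $p^{-\alpha}\nu_\alpha$. For a Poisson process of points $(r,t)$, $r\ge0$, with intensity $dr\otimes\nu_\alpha$, the sum $\sum_{r\le r_0}t$ has Laplace transform $e^{-r_0x^\alpha}$. This sum is finite, tends to infinity with $r_0$, and tends to $r_0$ in probability as $\alpha\to1$.

**(B4) Lusin.** Suppose that $Z_j\to Z$ in probability in a Polish space, and that all their laws are bounded by one finite measure. Then $\psi(Z_j)\to\psi(Z)$ in probability for every Borel map $\psi$ into a Polish space. Indeed, $\psi$ is uniformly continuous on a compact set whose complement has arbitrarily small measure.

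## C. Proof of Theorem 3.5

### C.1. Permuted Lists of Schedules

**Lemma C.1.** *For any family $(P_c)$, any mechanism $F$ for its label laws and any $\varepsilon>0$, there are schedules $z_1,\dots,z_N$ and permutations $\sigma_c$ of $[N]$, measurable in $c$, with the following property. The mechanism $R^{z_{\sigma_c(j)}}(c,u)$, with noise $(j,u)$ uniform on $[N]\times[0,1)$, is within distance $\varepsilon$ of $F$.*

*Proof.* Put $\eta=\varepsilon/8$, which we may assume is less than $1$. Let $p_c(\ell)=P_c(\kappa=\ell)$, and define
$$Z_c=\sum_\ell p_c(\ell)^\alpha\ge1,\qquad q_c(\ell)=p_c(\ell)^\alpha/Z_c .$$
As $\alpha\to1$, $q_c\to p_c$ uniformly in $c$. For $\alpha$ close to $1$, (B1) gives a mechanism $F'(c,V)$ with laws $q_c$ and $\operatorname{dist}(F,F')\le\eta$.

**Step 1: Common noise.** Let $\Pi$ be a Poisson process of points $(r,t,v)$ with intensity $dr\otimes\nu_\alpha\otimes\mathrm{law}(V)$. Give each point the interval of length $t$ that starts at $\sum_{r'<r}t'$. These intervals are disjoint and cover almost all of $[0,\infty)$.

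Let $U'$ be an independent uniform variable on $[0,1)$, and let $V^*$ be the mark $v$ of the interval containing it. The marks are i.i.d. and independent of the intervals, so $V^*$ has the law of $V$.

**Step 2: Equal laws.** For a context $c$, send each point to
$$\big(r/Z_c,\ t/p_c(\ell),\ \ell\big),\qquad\text{where }\ell=F'(c,v).$$
By (B3), the points with a given label $\ell$, where $p_c(\ell)>0$, now have intensity
$$Z_c\,q_c(\ell)\,p_c(\ell)^{-\alpha}\,dr\otimes\nu_\alpha=dr\otimes\nu_\alpha .$$
For labels with $p_c(\ell)=0$, take the points from an auxiliary independent Poisson process $\Pi'$ that has this intensity for every label. The resulting Poisson process $\Pi_c$ of points $(r,s,\ell)$ has the same law for every $c$.

**Step 3: Rounding.** Keep the points of $\Pi_c$ with $r\le1-\eta$. Suppose that, for each label, their sizes $s$ sum to at most $1$. Then list, in order of $r$, the nonzero functions $n^{-1}\lfloor ns\rfloor\mathbf 1_{\kappa=\ell}$, and finally list the remainder needed to sum to $1$. Otherwise use a fixed default schedule. Call the result $W(c,\xi)$, where $\xi=(\Pi,\Pi')$. It takes finitely many values, and its law $\beta$ does not depend on $c$.

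Consider the event that all label totals are at most $1$ and that $U'$ lies in the interval of a point of $\Pi$ with $r\le1-\eta$. By (B3), for $\alpha$ close to $1$ it has probability at least $1-2\eta$, for every $c$. Fix such an $\alpha$.

On this event the point containing $U'$ is kept, because $Z_c\ge1$. A point that comes from $\Pi$ has unrounded $P_c$-mass $s\,p_c(\ell)=t$, and a point from $\Pi'$ has mass zero. By dominated convergence, as $n\to\infty$ the readout interval of each kept point of $\Pi$ converges to its interval from Step 1. Almost surely on the event, $R^{W(c,\xi)}(c,U')=F'(c,V^*)$ for all large $n$. Hence, for some $n$, this mechanism is within $3\eta$ of $F'$.

**Step 4: Permutations.** Generate $\xi$ from a uniform variable on $[0,1)$. For a large power of two $N$, the finite-valued map $W$ agrees, outside a set of measure $\eta$, with a map $W'(c,j)$ that depends on $\xi$ only through its dyadic cell $j\in[N]$. Enlarging $N$, choose $z_1,\dots,z_N$ with empirical law within $\eta$ of $\beta$.

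Let $e_c$ be the probability that $W$ and $W'$ differ in context $c$. The lists $(W'(c,j))_j$ and $(z_j)_j$ have empirical laws within $e_c+\eta$ in total variation. So some permutation $\sigma_c$ gives $z_{\sigma_c(j)}=W'(c,j)$ for all but a fraction $e_c+\eta$ of the indices. It can be chosen as a function of the finite list $W'(c,\cdot)$, and is then measurable. The total error is at most $7\eta$. ∎

### C.2. Almost Symmetric Trees

A *pattern* over $[N]$ is a map $\chi:\{0,1\}^D\to[N]$ on the leaves of a binary tree. For patterns of equal depth, let
$$\rho(\chi,\chi')=\min_\gamma P\big(\chi(\gamma\omega)\ne\chi'(\omega)\big),$$
where $\omega$ is a uniform leaf and $\gamma$ ranges over automorphisms of the rooted tree. This is a pseudometric.

Call $\chi$ *$\delta$-symmetric* if $\rho(\chi,\sigma\circ\chi)\le\delta$ for every permutation $\sigma$ of $[N]$. Averaging over $\sigma$ shows that $\chi(\omega)$ is then within $\delta$ of uniform in total variation.

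**Lemma C.2.** *For all $N\ge2$ and $\varepsilon>0$, there is an $\varepsilon$-symmetric pattern over $[N]$.*

*Proof.* We use induction on $N$. For $N=2$, label the two leaves of a depth-one tree differently.

Let $N\ge3$, and let $\chi$ be $\delta$-symmetric over $[N-1]$. For patterns $\psi_1,\dots,\psi_{N-1}$ of equal depth, define
$$\chi[\psi_1,\dots,\psi_{N-1}](\omega,\omega')=\psi_{\chi(\omega)}(\omega').$$
This substitution has two properties.

(i) Replacing each $\psi_j$ by $\psi_j'$ moves the result by at most $\sum_jP(\chi(\omega)=j)\,\rho(\psi_j,\psi_j')$. To see this, apply optimal automorphisms inside the subtrees.

(ii) Reordering the list moves the result by at most $\delta$. To see this, apply an automorphism of the top tree.

Let $\psi_i^0$ be the depth-zero pattern with letter $i\in[N]$, and set $\psi_i^{k+1}=\chi[\psi_j^k:j\ne i]$. Define
$$e_k=\max_{\sigma,i}\rho(\sigma\circ\psi_i^k,\psi^k_{\sigma(i)}),\qquad d_k=\max_{i,j}\rho(\psi_i^k,\psi_j^k).$$
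By (i) and (ii), $e_{k+1}\le e_k+\delta$, so $e_k\le k\delta$.

After reordering, the lists for two different indices differ in one entry. Its weight in (i) is at most $1/2+\delta$. Since $d_k\le1$, this gives $d_{k+1}\le d_k/2+2\delta$, and hence $d_k\le2^{-k}+4\delta$.

It follows that $\psi_1^k$ is $(2^{-k}+(k+4)\delta)$-symmetric. Choose $k$ large and then $\delta$ small. ∎

### C.3. Implementing Tree Automorphisms

In this subsection we assume the following *delay property*.

**(D)** For every $b:C\to\{0,1\}$ and $\delta>0$, there is a bounded $g\ge0$ such that $P_cg$ is within $\delta$ of $b(c)$ modulo $2$, outside a set of contexts of measure at most $\delta$.

Write $\oplus$ for addition modulo $2$, and $\epsilon(t)=\lfloor t\rfloor\bmod2$.

**Lemma C.3.** *Assume (D). Fix schedules $z_0,z_1$, a map $b:C\to\{0,1\}$ and $\varepsilon>0$. For every sufficiently large even $J$, there is a schedule $z$ such that*
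$$R^z(c,u)=R^{z_{\epsilon(Ju)\oplus b(c)}}(c,\{Ju\})$$
*outside a set of measure less than $\varepsilon$.*

*Proof.* Let $\Lambda(c,t)=R^{z_{\epsilon(t)}}(c,\{t\})$. This function has period $2$ in $t$. It has at most $K$ jumps per period, where $K$ is the total length of the two schedules. The desired readout is $\Lambda(c,Ju-b(c))$.

Take $g$ from (D) and an integer $B\ge\sup g$. List $g/J$. Then list $J-B$ blocks that alternate between $z_0/J$ and $z_1/J$, starting with $z_0/J$. Finally list $(B-g)/J$. These functions sum to $1$.

Every block has mass $1/J$ in every context. Thus $R^z(c,u)=\Lambda(c,Ju-P_cg)$ outside a set of $u$ of length $B/J$. The total error is at most $B/J+\delta+K\delta$. Choose $\delta$ small and then $J$ large. ∎

A *program* of depth $D$ consists of a schedule $y(\omega)$ for each leaf and a tree automorphism $\gamma_c$ for each context, measurable in $c$. Its *output* at $(c,\omega,u)$ is $R^{y(\gamma_c\omega)}(c,u)$.

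**Lemma C.4.** *Assume (D). Given finitely many programs of depth $D$ and $\varepsilon>0$, there is one measure-preserving map $\varphi:[0,1)\to\{0,1\}^D\times[0,1)$ with the following property. Each program has a schedule whose readout at $(c,u)$ equals the program's output at $(c,\varphi(u))$, outside a set of measure less than $\varepsilon$.*

*Proof.* The case $D=0$ is trivial. For $D\ge1$, write
$$\gamma_c(\omega_1,\omega')=(e,\gamma_c^e\omega'),\qquad e=\omega_1\oplus b(c).$$
Each program thus gives two programs $(y(e,\cdot),\gamma^e)$ of depth $D-1$. Apply the induction hypothesis to all of these with error $\varepsilon/2$. We obtain a common map $\varphi'$ and, for each original program, schedules $z_0,z_1$.

Apply Lemma C.3 to each triple $(z_0,z_1,b)$, with error $\varepsilon/2$ and a common even $J$. The map $u\mapsto(\epsilon(Ju),\{Ju\})$ preserves measure, so
$$\varphi(u)=\big(\epsilon(Ju),\varphi'(\{Ju\})\big)$$
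has the required property. ∎

### C.4. Proof under (D) and under (C)

Assume (D) and fix $\eta>0$. Take $z_j$ and $\sigma_c$ from Lemma C.1, with error $\eta$. Lemma C.2 gives an $\eta$-symmetric pattern $\chi$, and automorphisms $\gamma_\sigma$ with $\chi(\gamma_\sigma\omega)=\sigma(\chi(\omega))$ for all but a fraction $\eta$ of the leaves.

Consider the program with $y(\omega)=z_{\chi(\omega)}$ and $\gamma_c=\gamma_{\sigma_c}$. We can couple $\chi(\omega)$ to a uniform index with error at most $\eta$. So the output of this program is within $2\eta$ of the mechanism in Lemma C.1. Lemma C.4 now gives a schedule $z$ with $\operatorname{dist}(F,R^z)\le4\eta$. This proves the conclusion of Theorem 3.5 under (D).

Under (C), the functions $c\mapsto P_cg$, with $g$ bounded, form a subspace of $L^1(\mu)$ with trivial annihilator. By the Hahn–Banach theorem, this subspace is dense. Approximate $b$ by such a function, and add an even integer to $g$ to make it nonnegative. Hence (C) implies (D).

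### C.5. Proof under (F)

**Step 1: Reweighting.** Choose $\phi:X\to[0,1]$ such that the numbers $v_c=P_c\phi$ are distinct. A generic convex combination of indicators that separate the pairs will do. For small $\eta>0$, put
$$h=1-\eta\phi,\qquad\lambda_c=1-\eta v_c,\qquad Q_c=hP_c/\lambda_c .$$
Since $P_c\ge\lambda_cQ_c$, we have $\mathrm{TV}(P_c,Q_c)\le\eta$.

For a nonzero integer vector $(k_c)$, consider the rational function $\eta\mapsto\sum_ck_c/(1-\eta v_c)$. Its Taylor coefficients $\sum_ck_cv_c^j$ cannot all vanish, by the Vandermonde determinant. It therefore has finitely many zeros. So for all but countably many $\eta$, the numbers $1/\lambda_c$ are linearly independent over $\mathbb Q$. Fix such an $\eta$.

Since $Q_c(t/h)=t/\lambda_c$, (B2) shows that $(Q_c)$ satisfies (D). By (B1) and Section C.4, there is a schedule $(g_1,\dots,g_K)$ whose readout $R_Q$ under $(Q_c)$ is within $2\eta$ of $F$.

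**Step 2: Geometric copies.** Let $\delta=\eta/(3K)$. By (B2), choose $n\ge1$ such that each $n\log\lambda_c$ is within $\delta$ of an integer. Put $r=e^{-1/n}$, and choose $J$ with $r^J\le\eta$. Form a schedule $z$ by listing, in order,

- the function $r^Jh$;
- for $j=J-1,\dots,0$, the functions $(r^j-r^{j+1})hg_k$ for $k=1,\dots,K$;
- the function $1-h$.

These sum to $1$. Under $P_c$, block $j$ occupies $[\lambda_cr^{j+1},\lambda_cr^j)$. It carries an affine copy of $R_Q(c,\cdot)$, because $P_c(hg_k)=\lambda_cQ_cg_k$.

Let $\psi$ map each interval $[r^{j+1},r^j)$, $j\ge0$, affinely onto $[0,1)$. This map preserves Lebesgue measure, and
$$R^z(c,u)=R_Q\big(c,\psi(u/\lambda_c)\big)\qquad\text{for }\lambda_cr^J\le u<\lambda_c .$$
The excluded values of $u$ have measure at most $2\eta$.

**Step 3: Alignment.** We have $\psi(u)=\Psi(\{n\log u\})$, where
$$\Psi(\theta)=\frac{e^{\theta/n}-1}{e^{1/n}-1}.$$
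For uniform $u$, the phase $\{n\log u\}$ has density $\Psi'\le3$. Dividing $u$ by $\lambda_c$ moves the phase by at most $\delta$ on the circle. On that circle, $R_Q(c,\Psi(\cdot))$ has at most $K$ jumps. Hence $R_Q(c,\psi(u/\lambda_c))=R_Q(c,\psi(u))$ outside a set of measure $3K\delta=\eta$.

The map $\psi$ does not depend on $c$, so $\operatorname{dist}(R^z,R_Q)\le3\eta$ and $\operatorname{dist}(R^z,F)\le5\eta$. This completes the proof of Theorem 3.5. ∎

## D. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $\bar P=\int P_c\,\mu(dc)$. As labels, use finitely many disjoint cubes of diameter at most $\varepsilon$ and the complement of their union, chosen to have $\bar P$-mass less than $\varepsilon/2$. Put $F=\kappa\circ f$. It suffices to find an ordering with $\operatorname{dist}(F,\kappa\circ f^{\preceq})<\varepsilon/2$.

Theorem 3.5 gives a schedule $(g_k)$ whose readout is at distance less than $\varepsilon/4$ from $F$. Define
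$$E_k^n=\Big\{x:\ \sum_{j<k}g_j(x)\le\{nx_1\}<\sum_{j\le k}g_j(x)\Big\}\subseteq\kappa^{-1}(\ell_k).$$
These sets partition $\mathbb R^d$.

By the Riemann–Lebesgue lemma, $\{nx_1\}$ is asymptotically uniform under every absolutely continuous law. It follows that $P_c(\{nx_1\}<g(x))\to P_cg$ for simple $g:\mathbb R^d\to[0,1]$. Uniform approximation from above and below extends this to all such measurable $g$. Thus $P_c(E_k^n)\to P_cg_k$ for every $c$.

By dominated convergence, for large $n$ the schedule of indicators of $E_k=E_k^n$ is also at distance less than $\varepsilon/4$ from $F$.

Absorb any Lebesgue-null sets $E_k$ into a non-null one. The remaining sets are uncountable. The Borel isomorphism theorem maps them bijectively onto consecutive intervals that partition $\mathbb R$. The label of the resulting quantile mechanism equals the readout almost everywhere. ∎

*Proof of Theorem 3.3.* Append to the label of $x$ the bits $\mathbf 1\{P_c(x)>P_{c'}(x)\}$ for all $c<c'$. Extend the target coupling by drawing the new bits in each context from their conditional law given the old label. We may thus assume that the label set $L$ is fixed and that the label laws are pairwise $\Delta$-separated.

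Suppose that there are counterexamples with point masses at most $\delta_n\to0$. Along a subsequence, their target couplings $\pi_n$ converge to a coupling $\pi$ with distinct marginals $p_c$.

Apply Theorem 3.5 with $X=L$, uniform $\mu$ and error $\varepsilon/(2m)$. We obtain a schedule $(s_j\mathbf 1_{\ell_j})_j$ whose joint readout law is within $\varepsilon/2$ of $\pi$.

In the $n$th counterexample, assign each state independently to one of the pieces with its label, choosing piece $j$ with probability $s_j$. In context $c$, the mass assigned to piece $j$ has variance at most $\delta_n$, and its mean tends to $s_jp_c(\ell_j)$. So there are assignments along which all these masses converge.

Order the states by their pieces. The joint label law then converges to the joint readout law. For large $n$ it is within $\varepsilon$ of $\pi_n$, a contradiction. ∎

## E. Proof of Proposition 3.4

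Use the label $\kappa=\mathbf 1_{[2,3]}$ and fix an ordering. Put $w(s)=\kappa(f^{\preceq}(1/2,s))$ and $D(s)=\int_0^s(4w-2)$. Under $P_c$, the $P_{1/2}$-rank of the state has distribution function
$$F_c(s)=s+(c-\tfrac12)D(s),$$
whose slopes lie in $[2/3,4/3]$. The label of the quantile mechanism is $R(c,u)=w(F_c^{-1}(u))$ almost everywhere.

Fix $c$ and $s$, and let $s_t=F_{c+t}^{-1}(F_c(s))$. Then
$$F_{c+t'}(s_{t'})-F_{c+t'}(s_t)=-(t'-t)D(s_t).$$
Hence $s_t$ follows the flow $\Theta$ of the Lipschitz vector field $-D$, at a relative speed in $[3/4,3/2]$. Define
$$A(c,T)=\int_0^TP\big(R(c,U)\ne R(c+t,U)\big)\,dt,\qquad B(T)=\int_0^1\!\!\int_0^T\mathbf 1\{w(\Theta_ts)\ne w(s)\}\,dt\,ds .$$
Changing variables in both integrals gives
$$\tfrac49B(3T/4)\le A(c,T)\le\tfrac{16}9B(3T/2).$$
Therefore $A(c,T)\le4A(c',2T)$ whenever both sides are defined.

Take $T=1/50$, and average this inequality over $c\in[\frac12-\frac T2,\frac12)$ and $c'\in[\frac13,\frac25]$. The averaged inequality is preserved under limits in $\operatorname{dist}$.

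Now take a mechanism whose label is $\mathbf 1\{U<c\}$ for $c<1/2$ and $\mathbf 1\{U>1-c\}$ otherwise. On the two ranges it has $A(c,T)\ge T/4$ and $A(c',2T)=2T^2$. Since $T/4>8T^2$, it violates the inequality. For $\varepsilon<1$, $\varepsilon$-close mechanisms have labels at distance less than $\varepsilon$, so the claim follows. ∎

## F. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $\nu_0$ be the law of $S_0$, and define the finite measures
$$\nu_{t+1}=\sum_{\mathbf a}\int T(\cdot\mid s,\mathbf a)\,\nu_t(ds).$$
In each of the three worlds, $U_t$ is independent of $(S_t,\mathbf A_t)$. By induction, the law of $S_t$ is at most $\nu_t$ in every world of every model of the MMDP. The law of $c(S_t,\mathbf A_t)$ is therefore at most $K_t\mu_t$, where $K_t\mu_t$ is the sum over $\mathbf a$ of the images of $\nu_t$ under $c(\cdot,\mathbf a)$ and $\mu_t$ is a probability measure.

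Apply Theorem 3.2 to $f_t$ and $\mu_t$ with $\varepsilon=1/j$. This gives quantile mechanisms $f_t^j$ whose noise $U_t^j$ is coupled to $U_t$. Take these couplings independent across $t$. Let all models share $S_0$ and the agents' noise.

We claim that, in all three worlds, $S_t^j\to S_t$ in probability and $P(\mathbf A_t^j\ne\mathbf A_t)\to0$. Suppose that the states converge at time $t$. By (B4), the actions in worlds 1 and 2 agree with probability tending to one. The same then holds in world 3, whose actions are copied from those worlds.

Write $c^j=c(S_t^j,\mathbf A_t^j)$. It is independent of $(U_t,U_t^j)$, so
$$P\big(\|f_t^j(c^j,U_t^j)-f_t(c^j,U_t)\|>1/j\big)\le K_t/j .$$
Also, $f_t(c^j,U_t)\to S_{t+1}$ in probability, by (B4) applied to $(S_t^j,\mathbf A_t^j,U_t)$. This proves the claim by induction. Applying (B4) to the indicator of the outcome event gives convergence of every ASE. ∎

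*Proof of Theorem 4.2.* There are at most $|L||\mathcal A|$ rows. Define the *response vector* $\mathbf r_t=(\kappa(f_t(c,U_t)))_c$. The features and actions in all worlds are fixed functions of $\kappa(S_0)$, the agents' noise and the independent vectors $\mathbf r_0,\dots,\mathbf r_{H-1}$.

Theorem 3.3 matches the law of each $\mathbf r_t$ to within $\varepsilon/H$. This changes the first term of any ASE by at most $\varepsilon$. The second term is interventional and does not change. ∎

## G. Proof of Theorem 4.3

Given $\tau$, the noise variables remain independent, and the posterior of the agents' noise does not depend on the transition mechanisms. So cf-ASE is the posterior mean of a fixed function of $(\mathbf r_0,\dots,\mathbf r_{H-1})$.

Call a vector $(\ell_c)_c$ *feasible* at time $t$ if $p_c(\ell_c)>0$ for all $c$, and its entry at the factual context is the observed next feature. Each $\mathbf r_t$ is almost surely feasible. It therefore suffices to show that an ordering can make any feasible vector certain.

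Number the factual context $1$, and let $x^*$ be the observed next state. We build the ordering from left to right, writing $F_c$ for the $P_c$-mass placed so far. Take $\phi$ attaining $\Gamma$, and first place $\lfloor n\phi(\ell)/4\rfloor$ states of each label $\ell$. Then proceed in *rounds*, each placing one state of every label. A round adds exactly $1/n$ to every $F_c$. Hold $x^*$ back, and make the following insertions between rounds.

- When first $F_1\ge1/2$, insert $x^*$.
- For $c\ge2$, when first $F_c\ge1/2-1/n$, insert $\lceil3/p_{\min}\rceil$ states of label $\ell_c$.

After all insertions, append the unused states. There are enough states, since $n\ge80$ and each label is used at most $n/4+(n/2+1)+4m/p_{\min}\le n$ times before this last step.

An insertion adds at most $4/(np_{\min})$ to each $F_c$. So, between rounds and during insertions,
$$|F_c-F_{c'}|\ge\frac\Gamma4-\frac1n-\frac{4m}{np_{\min}}\ge\frac\Gamma8\qquad(c\ne c').$$
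Suppose that $F_c$ crosses its threshold during a round. Throughout the ensuing insertion, $|F_c-1/2|\le5/(np_{\min})\le\Gamma/16$. Every other $F_{c'}$ then stays at distance at least $\Gamma/16\ge5/n$ from $1/2$. It moves by at most $1/n$ per round or inserted state, so it crosses its threshold neither in that round nor during the insertion.

By induction, each threshold is crossed in a separate round, with overshoot less than $1/n$. In context 1, the state $x^*$ therefore occupies a subinterval of $[1/2,1/2+2/n)$. For $c\ge2$, the inserted run starts in $[1/2-1/n,1/2)$ and has $P_c$-mass at least $3/n$, so it covers that interval. Given $\tau$, the response in each context $c$ has label $\ell_c$ almost surely. ∎

## H. Proof of Theorem 4.4

The ordering gives a uniformly random word $\ell_1,\dots,\ell_{n|L|}$ with $n$ copies of each label. Put $S_c(k)=\sum_{j\le k}p_c(\ell_j)$. Let $U^1,U^2$ be independent uniform variables. For $q=(c,r)\in[m]\times[2]$, define
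$$y_q=nU^r,\qquad k_q=\min\{k:S_c(k)>y_q\},\qquad Y_q=\ell_{k_q}.$$
Each $Y_q$ has law $p_c$. It suffices to show that these $2m$ variables are asymptotically independent. This gives the limits of the first two moments of every entry of the conditional joint law, and hence convergence in probability. So we show that $E\prod_{q\in I}\chi_q(Y_q)\to0$ for every nonempty $I$ and all functions with $|\chi_q|\le1$ and $E\chi_q(Y_q)=0$.

**Step 1: Separation.** Fix $B\ge2$. We claim that, with probability tending to one,
$$|S_c(k_{q'})-y_q|>B+1\qquad\text{for all }q=(c,r)\ne q'=(c',r').$$
If $r\ne r'$, then $y_q$ is independent of $S_c(k_{q'})$, and failure has probability at most $(2B+2)/n$.

Suppose that $r=r'$. Given the word, each value of $k_{q'}$ has probability at most $1/n$. Failure then has probability at most
$$\frac1n\sum_kP\big(|S_c(k)-S_{c'}(k)|\le B+2\big).$$
The increments $p_c(\ell)-p_{c'}(\ell)$ have mean zero and positive variance. When $k/(n|L|)$ tends to a limit in $(0,1)$, their partial sum divided by $\sqrt n$ has a nondegenerate normal limit (Hájek, 1960). So the bound tends to zero.

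**Step 2: The last crossing.** Let $\mathcal F_k$ be generated by $U^1,U^2$ and the first $k$ letters. The stopping time $t_q=\min\{k\ge0:S_c(k)\ge y_q-B\}$ satisfies $t_q<k_q$. The events
$$A_q=\{k_{q'}\le t_q\text{ for all }q'\in I\setminus\{q\}\},\qquad q\in I,$$
are therefore disjoint. On the event in Step 1, $A_q$ holds for the index with the largest $k_q$. Moreover, $A_q\in\mathcal F_{t_q}$, and on $A_q$ all the other labels $Y_{q'}$, $q'\in I$, are known at time $t_q$. Thus
$$\Big|E\prod_{q\in I}\chi_q(Y_q)\Big|\le\sum_{q\in I}E\,\big|E[\chi_q(Y_q)\mid\mathcal F_{t_q}]\big|+o(1).$$

**Step 3: Renewal.** In probability, the number of occurrences of each label among the first $k$ letters is $k/|L|+o(n)$, uniformly in $k$. So at time $t_q$ a positive fraction of the word remains, with asymptotically uniform composition. Conditionally on $\mathcal F_{t_q}$, any fixed number of further letters is asymptotically i.i.d. uniform. With probability tending to one, the remaining distance to $y_q$ lies in $(B-1,B]$. The number of letters needed to cover it is tight.

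For i.i.d. uniform letters, the mean step is $1/|L|$. By Blackwell's renewal theorem (Feller, 1971, Ch. XI), the expected number of partial sums in $(y-p_c(\ell),y]$ tends to $|L|p_c(\ell)$ as $y\to\infty$. This also holds in the lattice case, since $p_c(\ell)$ is then a multiple of the span. Hence the step that crosses $y$ has label $\ell$ with probability tending to $p_c(\ell)$.

The bound in Step 2 therefore vanishes when $n\to\infty$ and then $B\to\infty$. The claim about ASE follows from the response-vector representation in Appendix F. ∎

## I. Proof of Theorem 5.1

Take the labels and the partition $E_1,\dots,E_K$ from the proof of Theorem 3.2. Its readout $R$ is at distance less than $\varepsilon/4$ from $F=\kappa\circ f$.

**Step 1: The encoder.** Since $\bar P$ has a density, there are sets $B_1,\dots,B_K$, made of finitely many pairwise disjoint closed cubes, such that
$$e_c=P_c\Big(\bigcup_k(E_k\setminus B_k)\Big)\quad\text{satisfies}\quad(K+1)\int e_c\,\mu(dc)<\varepsilon/8 .$$
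For $d\ge2$, a smooth diffeomorphism of $\mathbb R^d$ can send any finite list of distinct points to any other list of the same length (Michor & Vizman, 1994). Send the centers of the cubes of $B_k$ to points with first coordinate $k$. Precompose with disjointly supported diffeomorphisms that shrink the cubes toward their centers. This gives a diffeomorphism $\Psi$ with $|\Psi_1-k|<1/4$ on $B_k$. For $\theta>0$, put
$$\Phi^\theta=(\Psi_1,\theta\Psi_2,\dots,\theta\Psi_d).$$

Let $N:\mathbb R\to[K]$ round to the nearest element. Let $q_c$ be the quantile function of $\Psi_1$ under $P_c$, and let $U'$ be the rank of $V_1$, which is uniform.

Outside a set of $P_c$-mass $e_c$, a state $x$ lies in $E_{N(\Psi_1(x))}$. So the breakpoints of the nondecreasing function $N\circ q_c$ are within $e_c$ of those of $R(c,\cdot)$. If $X_c=(\Phi^\theta)^{-1}(G_c(V))$ has law $P_c$, it follows that
$$P\big(\kappa(X_c)\ne R(c,U')\big)\le(K+1)e_c+P\big(N(G_{c,1}(V))\ne N(q_c(U'))\big).$$
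It remains to make the $\mu$-average of the last term less than $\varepsilon/8$.

**Step 2: Triangular maps.** Here $G_{c,1}(V)$ is a nondecreasing function of $V_1$ with the law of $\Psi_1$ under $P_c$. It equals $q_c(U')$ almost surely, so the last term is zero for every $\theta$.

**Step 3: Monotone operators.** Take $\theta_j\to0$ and any admissible mechanisms $G^j$ for $\Phi^{\theta_j}$. For fixed $c$, the laws of $(V,G^j_c(V))$ are tight. Every point in the support of a weak limit is a limit of points in their supports, so that support is a monotone set.

The second marginal of the limit lies on the first axis. Hence $(v_1-v_1')(y_1-y_1')\ge0$ for any two points $(v,y)$ and $(v',y')$ of the support. Since $V_1$ is atomless, this forces $y_1=q_c(U')$ almost surely.

The limit is a function of $V$, so $G^j_{c,1}(V)\to q_c(U')$ in probability. The law of $q_c(U')$ is atomless, so the last term in Step 1 tends to zero. By dominated convergence, so does its $\mu$-average. The sequence of mechanisms was arbitrary, and therefore one sufficiently small $\theta$ works for all admissible mechanisms. ∎
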